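# The exact worst-case rate of model approximation with a delay for cascades of first-order lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar cascade of first-order lags $G(s)=\prod_{j=1}^N(1+a_js)^{-1}$, $a_j>0$, is approximated by a model of order $n$ with a free input delay. The worst relative error of the best such model, over all $N$ and all time constants, is shown to decay at the exact geometric rate $q\approx1/2.6008$, a constant defined by elliptic integrals. In $\mathcal H_\infty$ this error has exact order $n^{-\kappa}q^n$, with $\kappa\approx0.149$, and long chains of equal lags are worst up to a constant factor. In $\mathcal H_2$ it is determined within a factor of order $n$. The main tool is a two-sided estimate, with absolute constants, for the Hankel singular values of the time advances of any cascade.

## 1. Introduction

Process control commonly replaces a long chain of lags by a few states and a dead time [1]. Liu and Anderson [2] studied reduction with a delay and bounded its frequency error. Halevi [3], and then Pontes Duff, Poussot-Vassal and Seren [4], derived $\mathcal H_2$ optimality conditions; see [5] for other model structures. The conditions of [4] involve the causal part $\tilde G$ of $G(s)e^{s\tau}$. They are illustrated on a cascade of twenty lags, which two states and a delay reproduce well. These works do not say how accurate $n$ states and a delay must be on *every* cascade, or which cascade is hardest.

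Exact geometric rates are known in rational approximation of a single function, or of a sequence with a limiting external field. The model case is the "1/9" problem, solved by Gonchar and Rakhmanov [6] and sharpened by Aptekarev [7]. For the Gaussian, which is the limit of long chains of equal lags, exponential sums have recently been computed on a half-line [8] and constructed with geometric error bounds on consecutive intervals [9]. The present problem differs in two ways: the starting time of the exponentials is free, and the bound must hold for arbitrarily many poles in arbitrary positions.

The main contribution, Theorem 4.2, gives the exact worst-case rate for scalar stable systems with real poles and no zeros. To the best of my knowledge, neither this rate nor the extremal role of equal lags was known. Both follow from Theorem 4.1, which locates the Hankel singular values of $\tilde G$ through a saddle point of a Newtonian potential.

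Several ingredients are borrowed. The elliptic phase function follows the approach of [6], the use of Airy functions at its branch point comes from [7, 10], and the comparison of winding numbers is in the spirit of [11]. Here that comparison is made in a quadrant, with two test functions whose contributions along the real axis cancel. This is what makes the constants independent of the poles.

Section 2 states the problem. Section 3 studies the potential. Section 4 proves the two theorems and describes a model that attains the rate. Section 5 gives numerical values, and Section 6 concludes.

## 2. Notations and problem statement

**Notations.** A *cascade* is a transfer function
$$G(s)=\prod_{j=1}^N\frac1{1+a_js},\qquad a_1\ge\dots\ge a_N>0,\qquad p_j=1/a_j .$$
Its impulse response $g$ is a log-concave probability density with variance $\sum a_j^2$. For $\tau\ge0$, let $\tilde G_\tau$ be the system of order $N$ with impulse response $g(\tau+t)$, $t\ge0$. Its Hankel singular values $\sigma_1(G,\tau)\ge\sigma_2(G,\tau)\ge\dots$ are the singular values of the kernel $g(\tau+t+t')$ on $L^2(0,\infty)$.

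The class $\mathcal M_n$ consists of the models $e^{-s\tau}H(s)$ with $\tau\ge0$ and $H$ real, rational, stable, strictly proper and of order at most $n$. The $\mathcal H_2$ and $\mathcal H_\infty$ norms are written $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute unless stated otherwise.

For $0<\theta<\pi/2$, let $K,E$ be the complete elliptic integrals of modulus $\sin\theta$, and $K'$ the integral of the first kind of modulus $\cos\theta$. Put
$$\beta=\frac{2K}\pi,\qquad \mu=\frac{2(K-2E)}\pi,\qquad \ell=\max_{\theta:\ \mu>0}\ \frac{2K'\mu}{1+\beta\mu}.\tag{1}$$
The quotient tends to $0$ at both ends of the interval where $\mu>0$, so a maximizer $\theta_0$ exists. Define
$$q=e^{-\ell},\qquad \kappa=\frac1{2(1+\beta\mu)}\Big|_{\theta=\theta_0},\qquad \varepsilon_n=n^{-\kappa}q^n .$$

**Problem statement.**

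**Problem 2.1 (Worst-case delay model approximation).** For $\bullet\in\{2,\infty\}$, find the rate of decay of
$$\mathcal E_\bullet(n)=\sup_{G}\ \inf_{H_d\in\mathcal M_n}\frac{\|G-H_d\|_\bullet}{\|G\|_\bullet},$$
where $G$ ranges over all cascades of all orders.

## 3. Preliminary results

Four known facts are used. In the first two, $F$ is real, rational, stable and strictly proper, with Hankel singular values $\sigma_j$.

**(F1)** [12, 13; 14, Ch. 4] The number $\sigma_{m+1}$ is the $L^\infty(i\mathbb R)$ distance from $F(-z)$ to the functions that are meromorphic in $\operatorname{Re}z>0$, have at most $m$ poles there, and are bounded away from these poles. Suppose that a singular value $\sigma>0$ has multiplicity $k$ and is exceeded by exactly $m$ others. Then there is a real rational $\Theta$, unimodular on $i\mathbb R$, such that $F(-z)-\sigma\Theta(z)$ has exactly $m$ poles in $\operatorname{Re}z>0$. In that half-plane $\Theta$ has $2m+k$ more poles than zeros.

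**(F2)** [13] Balanced truncation gives a stable strictly proper $H$ of order at most $n$ with $\|F-H\|_\infty\le2\sum_{j>n}\sigma_j$.

**(F3)** [15, Lemma 5.5] A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation.

**(F4)** [16, Chs. 9–10] For $|\arg\xi|<2\pi/3$ and $h=\frac43\xi^{3/2}$,
$$\operatorname{Ai}(\xi)=\frac{\xi^{-1/4}e^{-h/2}}{2\sqrt\pi}S_{-1/6},\qquad \operatorname{Ai}'(\xi)=-\frac{\xi^{1/4}e^{-h/2}}{2\sqrt\pi}S_{1/6},\qquad S_b=\int_0^\infty\frac{e^{-t}t^b(1+t/h)^b}{\Gamma(1+b)}dt .$$
In particular $|\arg S_{\pm1/6}|\le\pi/6$. The continuations of $S_{\pm1/6}$ tend to $1$ as $\xi\to\infty$ in closed subsectors of $|\arg\xi|<\pi$. The zeros of $\operatorname{Ai}$ and of $\operatorname{Ai}'$ are simple and negative, and the $k$th satisfies $\frac43|\xi|^{3/2}=2\pi k+O(1)$. The functions $y_j(\xi)=e^{2\pi ij/3}\operatorname{Ai}(e^{2\pi ij/3}\xi)$ satisfy $y_0+y_1+y_2=0$.

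Now fix a cascade, a level $L>0$ and an integer $0\le n<N$. Put $\nu=n+\frac1{12}$ and $p=p_{n+1}$, and define $\Omega>0$ by $|G(i\Omega)|=e^{-L}$. For $\omega,x>0$, let
$$u(\omega)=L+\log|G(i\omega)|+\operatorname{sgn}(\Omega-\omega),\qquad v(x)=\#\{j:p_j<x\}-\nu .$$
The function $u$ decreases and jumps from $1$ to $-1$ at $\Omega$. The function $v$ is nondecreasing and jumps from a negative to a positive value at $p$. Define a line charge and its potential by
$$w(-\omega^2)=\frac{u(\omega)}{\pi\omega},\qquad w(x^2)=\frac{v(x)}x,\qquad V(A)=\int_{\mathbb R}\frac{w(X)}{|X-A|}\,dX\quad(\operatorname{Im}A>0).$$
The charge $w$ has the sign of the cubic $P(X)=(X+\Omega^2)X(X-p^2)$. Rotation about the real axis makes $V$ harmonic in $\mathbb R^3$ off that axis. Thus, for $A=A_1+iA_2$,
$$V_{A_1A_1}+V_{A_2A_2}+V_{A_2}/A_2=0.\tag{2}$$
With $A=\rho^2e^{2i\theta}$ and $D_\pm(x)=(1\pm2x^2\cos2\theta+x^4)^{1/2}$, the definition becomes
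$$\rho V=\frac2\pi\int_0^\infty\frac{u(\rho\omega)}{D_+(\omega)}d\omega+2\int_0^\infty\frac{v(\rho x)}{D_-(x)}dx.\tag{3}$$

The first proposition splits the potential into one term per lag and bounds each term. The constant $q$ comes from this bound.

**Proposition 3.1 (Contribution of one lag).** *One has*
$$\rho V=\beta L-2K'\nu+\eta+\sum_{j=1}^NM(a_j\rho),\tag{4}$$
*where $\eta$ is a smooth function of $(\Omega/\rho,\theta)$ with $|\eta|\le\beta$, and where $M(0)=0$ and*
$$M'(x)=\frac1{D_-(x)}\Big(1-\int_0^x\frac{\mu+\beta t^2}{D_-(t)}dt\Big).\tag{5}$$
*If $\mu>0$, then $M(x)\le\mu^{-1}\log(1+\mu x)$ for all $x\ge0$.*

*Proof.* The substitution $\omega=\tan(t/2)$ gives
$$\int_0^\infty\frac{d\omega}{D_+}=K,\qquad\int_0^\infty\frac{d\omega}{D_-}=K',\qquad\int_0^\infty\frac{D_+\,d\omega}{(1+\omega^2)^2}=E .$$
The derivative of $\omega D_+/(1+\omega^2)$ is $2D_+/(1+\omega^2)^2+(\omega^2-1)/D_+$. Hence $\int_0^\infty(\omega^2/D_+-1)\,d\omega=K-2E$.

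Formula (4) follows from (3), with $\eta$ coming from the sign term in $u$ and
$$M(x)=-\frac1\pi\int_0^\infty\frac{\log(1+x^2\omega^2)}{D_+(\omega)}d\omega+2\int_{1/x}^\infty\frac{dt}{D_-(t)} .$$
So $M'=2/D_--I$, where
$$I(x)=\frac2\pi\int_0^\infty\frac{x\omega^2\,d\omega}{(1+x^2\omega^2)D_+(\omega)},\qquad I(0^+)=1 .$$
With $D_-=D_-(x)$ and $D_+=D_+(\omega)$, direct differentiation verifies
$$\partial_x\frac{x\omega^2D_-}{(1+x^2\omega^2)D_+}+\partial_\omega\frac{x^2\omega D_+}{(1+x^2\omega^2)D_-}=\frac{\omega^2+x^2}{D_-D_+}.$$
Integrate over $0<\omega<Y$. The second term contributes $Y/D_-+o(1)$ as $Y\to\infty$. Therefore $(D_-I)'=(\mu+\beta x^2)/D_-$, which proves (5).

For $\theta\le\pi/4$ one has $K\le2E$. So $\mu>0$ implies $\cos2\theta<0$, and then $1\le D_-(t)\le1+t^2$. Since $\beta\ge\mu$, the integrand in (5) is at least $\mu$. Thus $M'(x)\le\max(1-\mu x,0)\le(1+\mu x)^{-1}$. $\square$

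**Proposition 3.2 (Saddle point).** *The potential $V$ has a critical point. If $\tau_*\ge0$ is a critical value, then $\sup_{\rho>0}V(\rho^2e^{2i\theta})\ge\tau_*$ for every $\theta\in(0,\pi/2)$.*

*Proof.* In this proof, constants may depend on $G,L,n$.

*Existence.* By (3),
$$\frac{\rho\,\partial_\theta V}{4\sin2\theta}=\frac1\pi\int_0^\infty\frac{u(\rho\omega)\,\omega^2}{D_+^3}d\omega-\int_0^\infty\frac{v(\rho x)\,x^2}{D_-^3}dx.\tag{6}$$
The right side has a strictly negative $\rho$-derivative. It is positive for small $\rho$ and negative for large $\rho$. It therefore vanishes on a continuous curve $\rho=\rho(\theta)$.

Let $\theta\to0$ and put $x=1+\theta y$. The measure $8\theta^2x^2D_-^{-3}dx$ converges in total variation to $(1+y^2)^{-3/2}dy$, while the first integral in (6) stays bounded. Since $v$ changes sign by a jump at $p$, expression (6) has opposite signs at $\rho=p(1\pm b\theta)$ for a large fixed $b$. Hence $\rho(\theta)=p+O(\theta)$. On the curve, (3) now gives
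$$\partial_\rho(\rho V)=2\sum_j\frac{p_j}{\rho^2D_-(p_j/\rho)}+O(1)\ge\frac c\theta,\qquad V=O(\log(1/\theta)).$$
So $\partial_\rho V>0$ there for small $\theta$. As $\theta\to\pi/2$, the same argument with the downward jump of $u$ gives $\rho(\theta)=\Omega+O(\pi/2-\theta)$ and $\partial_\rho V<0$. A critical point lies in between.

*The inequality.* At a critical point $A$ the Hessian is nonzero by (6) and trace-free by (2), so $A$ is a nondegenerate saddle. Let $\tau_*=V(A)\ge0$. The two sectors at $A$ in which $V>\tau_*$ belong to different components $U_1,U_2$ of $\{V>\tau_*\}$. Otherwise a Jordan curve on which $V\ge\tau_*$ would enclose points where $V<\tau_*$, against the minimum principle.

At each real point other than the three zeros of $P$, the potential tends to $\pm\infty$ with the sign of $P$. Suppose that $\overline{U_i}$ meets neither $(-\Omega^2,0)$ nor $(p^2,\infty)$. After rotation, $(V-\tau_*)1_{U_i}$ is then subharmonic in $\mathbb R^3$ minus these three points. It is dominated by the potential of $|w|$. At distance $t$ from one of the three points $X_0$, the mean value inequality on a ball of radius $t/2$ bounds it by
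$$C\int\frac{|w(X)|\,dX}{t+|X-X_0|},$$
both for small and for large $t$. This is $o(1/t)$ as $t\to0$ and $o(1)$ as $t\to\infty$. The maximum principle forces the function to vanish, a contradiction.

Each of the two intervals borders only one component, so $U_1$ and $U_2$ reach different intervals. The connected set $U_1\cup\{A\}\cup U_2$ therefore meets every ray from the origin in the upper half-plane. $\square$

A critical point supplies a change of variable on the open first quadrant $Q$. On $Q$, the branch of $\log G(-z)$ is the one vanishing at $0$.

**Proposition 3.3 (Airy variable).** *Let $\tau_*$ be any critical value of $V$. There is a holomorphic function $\xi$ on $Q$, continuous up to the boundary except at the $p_j$ and $i\Omega$, with the following boundary behaviour. In each row, $h=\frac43\xi^{3/2}$ is computed with the stated argument.*

| Boundary arc | Range of $\arg\xi$ | Boundary value |
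|---|---|---|
| $z=x>p$ | $(-2\pi/3,\,0)$ | $\operatorname{Im}h=-\pi v(x)$ |
| $z=x\in(0,p)$ | $(-4\pi/3,\,-2\pi/3)$ | $\operatorname{Im}h=-\pi v(x)$ |
| $z=i\omega,\ \omega<\Omega$ | $(-5\pi/3,\,-\pi)$ | $\operatorname{Re}h=u(\omega)$ |
| $z=i\omega,\ \omega>\Omega$ | $(-7\pi/3,\,-5\pi/3)$ | $\operatorname{Re}h=u(\omega)$ |

*Moreover $h(0)=L+1+i\pi\nu$. Up to a holomorphic term, $h$ equals $k\log(z-p_j)$ near a $p_j$ of multiplicity $k$, and $\frac{2i}\pi\log(z-i\Omega)$ near $i\Omega$. As $z\to\infty$ in $\overline Q$, one has $|\arg\xi|\le2\pi/3+o(1)$ for the principal argument, and the principal value $h_0$ of $\frac43\xi^{3/2}$ satisfies*
$$h_0+\log G(-z)=\tau_*z+1-L+i\pi\nu+o(1).\tag{7}$$

*Proof.* Let $A$ be the critical point and put $\lambda=z^2$. Criticality means that $w(X)|X-A|^{-3}$ annihilates $1$ and $X$. Its second moment is then $\tau_*$. Polynomial division by $\lambda-X$ therefore gives
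$$\mathcal C(\lambda):=\int\frac{w(X)\,dX}{|X-A|(\lambda-X)}=(\lambda-A)(\lambda-\bar A)\frac{\Pi(\lambda)}{P(\lambda)},\qquad \Pi(\lambda)=\tau_*+\int\frac{P(X)w(X)\,dX}{|X-A|^3(\lambda-X)} .$$
Since $Pw\ge0$, one has $\operatorname{Im}\Pi<0$ in the upper half-plane. Define
$$\xi=(\lambda-A)(\lambda-\bar A)\Big(\frac{3z\,\Pi(\lambda)}{4P(\lambda)}\Big)^{2/3},$$
with $\arg z\in(0,\pi/2)$, $\arg\Pi\in(-\pi,0)$ and $\arg P\in(0,3\pi)$. On the four arcs, $\arg P$ equals $0,\pi,2\pi,3\pi$ respectively, and $h=z|\lambda-A|\,\mathcal C(\lambda)$. The Plemelj formula $\operatorname{Im}\mathcal C=-\pi w/|X-A|$ then gives the table.

It remains to treat the special points. Subtract from $h$ the stated logarithm at $p_j$ or $i\Omega$, and subtract $\log G(-z)$ at $0$. The difference has constant real or imaginary part on the adjacent arcs, so it extends by reflection to a punctured neighbourhood. Since $\mathcal C$ is the Cauchy transform of an integrable function, $\mathcal C(\lambda)\operatorname{Im}\lambda$ is bounded, and the singularity is at most a pole. Along a transversal ray, dominated convergence gives $h=o(1/|z-z_0|)$. So the singularity is removable.

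At infinity, the branch continued from $(p,\infty)$ equals $-h$ on the imaginary axis. The difference between the left side of (7) and its explicit right side is thus real on the real axis and imaginary on the imaginary axis. It extends to an odd function with at most a pole at infinity. It is $o(z)$ along a ray, because $\lambda\mathcal C(\lambda)\to\tau_*$ there. This proves (7) for that branch.

Its argument is $\arg z+o(1)$, $o(1)$ or $\arg z-\pi+o(1)$, according as $\tau_*>0$, $\tau_*=0$ or $\tau_*<0$. This gives the bound on $\arg\xi$ and shows that the branch is the principal one. $\square$

## 4. Approximation of cascades by delay systems: the optimal rate

For $\tau\ge0$, put $\phi(z)=G(-z)e^{-\tau z}$. It differs from $\tilde G_\tau(-z)$ by $\int_0^\tau g(t)e^{-(\tau-t)z}dt$, which is entire and bounded in the right half-plane. So (F1) applies with $\phi$ in place of $\tilde G_\tau(-z)$.

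Let $\gamma$ follow the quarter circle from $R$ to $iR$ and then the imaginary axis down to $0$, with an indentation into $Q$ at $i\Omega$. The radius $R$ is taken sufficiently large, and the indentation sufficiently small, in terms of all the data. The change of a quantity along $\gamma$ is written $[\,\cdot\,]_\gamma$.

**Proposition 4.1 (Two test functions).** *Let $\tau_*$ be a critical value of $V$ and let $\tau\ge0$. There are functions $r_+,r_-$, meromorphic in $Q$ and continuous at the boundary except at $i\Omega$, such that:*

*(a) $\pm\operatorname{Im}r_\pm>0$ on $[0,\infty)$;*

*(b) each has $\nu/2+O(1)$ poles in $Q$;*

*(c) if $\tau\ge\tau_*$, then $|r_\pm-\phi|\le Ce^{-L}$ on $\gamma$;*

*(d) if $\tau\le\tau_*$, then $|r_\pm-\phi|\ge ce^{-L}$ on $\gamma$, and $[\arg(r_\pm-\phi)]_\gamma=-2\pi\nu+O(1)$.*

*Proof.* The two functions are $r=\phi\cdot f(\xi)$, with $f=-y_1/y_0$ and $f=-y_1'/y_0'$. By (F4), in the sector $-2\pi(j+1)/3<\arg\xi<-2\pi j/3$,
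$$\frac{y_{j+1}}{y_j}=i\,e^{(-1)^jh}S,\qquad\frac{y'_{j+1}}{y'_j}=-i\,e^{(-1)^jh}S.\tag{8}$$
Here each $S$ denotes a factor with $|\arg S|\le\pi/3$. It tends to $1$ as $\xi\to\infty$, uniformly in a slightly larger sector.

*(a)* By the table and (8), $f=\mp ie^hS$ on $(p,\infty)$ and $f/(1-f)=\mp ie^h/S$ on $[0,p)$. The two choices of $f$ give opposite signs. On the real axis, $\phi$ is real and $\phi e^h$ has argument $\pi\nu$ modulo $2\pi$. The imaginary parts of $f$ and $f/(1-f)$ have the same sign, and $\pi/12+\pi/3<\pi/2$. So $\operatorname{Im}r$ has the constant sign $\mp(-1)^n$.

As $z\to p_j$, one has $\xi\to\infty$ and $\arg\xi\to-2\pi/3$. Hence $r\sim\mp i\phi e^h$, which has a finite nonreal limit. Label the two functions by the signs of their imaginary parts.

*(b)* The poles are the solutions of $\xi=-b$, where $-b$ is a zero of $\operatorname{Ai}$, respectively $\operatorname{Ai}'$. Remove from $Q$ small neighbourhoods of the $p_j$, $i\Omega$ and $\infty$; in these, $\xi$ avoids the negative axis. The number of solutions is the signed number of crossings of $(-\infty,-b)$ by the image of the boundary.

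By the table, crossings occur only on $(0,p)$, at points where $\operatorname{Re}h=0$. Between consecutive poles, $h$ moves on a horizontal line from $\operatorname{Re}h=-\infty$ back to $-\infty$, which contributes zero. On $(0,p_1)$ it moves on the line $\operatorname{Im}h=\pi\nu$ from $\operatorname{Re}h=L+1$ to $-\infty$. So there is one solution if $\frac43b^{3/2}<\pi\nu$ and none otherwise. Now (F4) gives (b).

*(c) and (d)* Using principal arguments, consider the closed, simply connected set
$$\mathcal R=\{0\le\arg\xi\le2\pi/3\}\cup\{-\pi/3<\arg\xi<\pi,\ |\operatorname{Re}h_0|\ge1\}.$$
The zeros of $1-f$ lie on $\arg\xi=-\pi/3$ and its poles on $\arg\xi=\pi$, so none lies in $\mathcal R$. By (8), for large $\xi\in\mathcal R$ and with $W=\pm ie^{h_0}(1+o(1))$,
$$1-f=\begin{cases}1+W,&\arg\xi<0,\ \text{where }|e^{h_0}|\ge e,\\ W,&0\le\arg\xi\le2\pi/3,\\ W/(1+W),&\arg\xi>2\pi/3,\ \text{where }|e^{h_0}|\le1/e.\end{cases}$$
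Hence $(1-f)e^{-h_0}$ has a continuous logarithm on $\mathcal R$, bounded by an absolute constant.

On the indented imaginary axis, Proposition 3.3 gives $\xi\in\mathcal R$, $h_0=-h$ and $\log|\phi e^{h_0}|=-L+O(1)$. Both modulus bounds follow there.

On the large arc, (7) gives
$$\log|\phi e^{h_0}|=(\tau_*-\tau)\operatorname{Re}z-L+O(1).$$
There $\phi\to0$, and $|1-f|\le1+C|e^{h_0}|$ by (8). This proves (c).

In case (d) one has $\tau_*\ge0$, so the large arc is also mapped into $\mathcal R$. This gives the lower bound. Finally, $\operatorname{Im}(\log\phi+h_0)$ equals $\pi\nu$ at $R$ and $-\pi\nu$ at $0$, which gives the change of argument. $\square$

**Theorem 4.1 (Hankel singular values of an advanced cascade).** *There is an absolute integer $C_0$ with the following property. Let $G$ be a cascade, let $L>0$ and $0\le n<N$, and let $\tau_*$ be any critical value of the associated potential $V$.*

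*(i) If $\tau\ge\max(\tau_*,0)$, then $\sigma_{n+C_0}(G,\tau)\le C_0e^{-L}$.*

*(ii) If $0\le\tau\le\tau_*$ and $n>C_0$, then $\sigma_{n-C_0}(G,\tau)\ge e^{-L}/C_0$.*

*Proof.* Let $\sigma>0$ be a singular value, with $m,k,\Theta$ as in (F1), and put $r_*=\phi-\sigma\Theta$. Let $B$ be the real monic polynomial whose zeros are the $m$ poles of $r_*$ in the right half-plane. Set $Z_\pm=B\,(r_\pm-r_*)$.

On $[0,R]$, the functions $B$ and $Br_*$ are real and have no common zero. By (a), the segment joining $Z_\pm$ to $\pm iB-Br_*$ avoids zero. The two functions $\pm iB-Br_*$ are complex conjugates. So the changes of $\arg Z_+$ and $\arg Z_-$ along $[0,R]$ add up to $O(1)$.

By symmetry about the real axis, $[\arg B]_\gamma=\pi m$ and $[\arg\Theta]_\gamma=-\pi(2m+k)$. If $Z_\pm$ do not vanish on $\gamma$, the argument principle for $Z_+Z_-$ and (b) give
$$2\pi m+\sum_\pm[\arg(r_\pm-r_*)]_\gamma\ge-2\pi\nu-C.\tag{9}$$
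Note that $r_\pm-r_*=\sigma\Theta+(r_\pm-\phi)$, and that $\frac12<|\Theta|<2$ on $\gamma$.

In case (i), suppose that $\sigma>2Ce^{-L}$, with $C$ from (c). Then $\sigma\Theta$ dominates on $\gamma$, and the sum in (9) equals $-2\pi(2m+k)+O(1)$. Hence $m+k\le\nu+O(1)$. So at most $n+O(1)$ singular values exceed $2Ce^{-L}$.

In case (ii), suppose that $\sigma<ce^{-L}/2$, with $c$ from (d). Then $r_\pm-\phi$ dominates, and the sum equals $-4\pi\nu+O(1)$. Hence $m\ge\nu-O(1)$. Apply this to the largest such $\sigma$. If there is none, all $N>n$ positive singular values are at least $ce^{-L}/2$. $\square$

The delay will be chosen from the Chernoff bound for the lower tail of $g$. For $\Lambda>0$, let
$$\tau_\Lambda(G)=\max_{T>0}\frac{-\log G(T)-\Lambda}T>0 .$$
Its maximizer $T$ satisfies
$$\sum_j\int_0^{a_jT}\frac{y\,dy}{(1+y)^2}=\Lambda,\qquad\tau_\Lambda(G)=\sum_j\frac{a_j}{1+a_jT}.\tag{10}$$

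**Proposition 4.2 (Uniform decay).** *With $K',\beta,\mu$ evaluated at $\theta_0$, every cascade satisfies*
$$\sigma_j(G,\tau_\Lambda(G))\le C\exp\Big(-\frac{2K'j-\Lambda/\mu}\beta\Big)\qquad(j\ge1,\ \Lambda>0).$$

*Proof.* Put $n=j-C_0$ and $L=(2K'n-\Lambda/\mu)/\beta-1$. If $L\le0$, use $\sigma_j\le\int g=1$. If $n\ge N$, then $\sigma_j=0$. Otherwise, on the ray $\theta=\theta_0$, Proposition 3.1 gives
$$V\le\frac{-\Lambda-\log G(\mu\rho)}{\mu\rho}\le\tau_\Lambda(G).$$
By Proposition 3.2, $V$ has a critical value $\tau_*\le\tau_\Lambda(G)$. Apply Theorem 4.1(i). $\square$

The next theorem answers Problem 2.1 and is the main result.

**Theorem 4.2 (Optimal worst-case rate).** *For all $n\ge1$,*
$$c\,\varepsilon_n\le\mathcal E_\infty(n)\le C\,\varepsilon_n,\qquad c\,n^{-1/4}\varepsilon_n\le\mathcal E_2(n)\le C\,n^{3/4}\varepsilon_n .$$
*In particular, $\mathcal E_2(n)^{1/n}$ and $\mathcal E_\infty(n)^{1/n}$ both tend to $q$. For each $n$, both lower bounds hold for every sufficiently long chain of equal lags.*

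*Proof.* The errors are nonincreasing in $n$ and at most $1$, so it suffices to treat large $n$. Put
$$L=n\ell+\kappa\log n,\qquad\Lambda=n\ell-(\tfrac12-\kappa)\log n.\tag{11}$$
Then $e^{-L}=\varepsilon_n$ and $e^{-\Lambda}=\sqrt n\,\varepsilon_n$. At $\theta_0$ one has $\beta\mu\kappa=\frac12-\kappa$ and $2K'n=\beta L+\Lambda/\mu$.

*Step 1: upper bound in $\mathcal H_\infty$.* Assume $N>n$, and rescale time so that $\sum a_j^2=1$. Let $G^\flat=(1+a_1s)G$ be the cascade without its slowest lag. Take $\tau=\tau_\Lambda(G^\flat)$, with maximizer $T$. By (10), $T\ge\sqrt{2\Lambda}$.

Multiplication by $(1-a_1z)^{-1}$ adds one pole and does not increase the $L^\infty$ norm. By (F1), $\sigma_{j+1}(G,\tau)\le\sigma_j(G^\flat,\tau)$. Proposition 4.2 therefore gives
$$\sigma_{n+j}(G,\tau)\le C\varepsilon_ne^{-cj}\qquad(j\ge1).\tag{12}$$

The density $g(t)e^{-Tt}/G(T)$ belongs to the cascade with time constants $a_j/(1+a_jT)$. Its standard deviation is at least $1/(1+a_1T)$. By (F3),
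$$g(t)\le e^{Tt}G^\flat(T)=e^{-\Lambda}e^{T(t-\tau)}.\tag{13}$$
Let $H$ be the balanced truncation of $\tilde G_\tau$. By (F2), (12) and (13),
$$\|G-e^{-s\tau}H\|_\infty\le\int_0^\tau g+\|\tilde G_\tau-H\|_\infty\le\frac{e^{-\Lambda}}T+C\varepsilon_n\le C\varepsilon_n .$$
Since $\|G\|_\infty=1$, this is the required bound.

*Step 2: upper bound in $\mathcal H_2$.* One has $|G(i\omega)|^2\ge e^{-\omega^2}$, so $\|G\|_2\ge c$.

Suppose first that $a_1^2\ge1/(16\Lambda)$. Apply Step 1 to $G^\flat$ with order $n-1$, and multiply the model by $(1+a_1s)^{-1}$. The $\mathcal H_2$ error is at most $C\varepsilon_na_1^{-1/2}\le Cn^{1/4}\varepsilon_n$.

Otherwise $\sum_{j\ge2}a_j^2\ge\frac12$. The integrand in (10) is at least $y/4$ for $y\le1$, so $T\le4\sqrt\Lambda$. Let $d$ be the impulse response of $\tilde G_\tau-H$. The Hankel singular values of this system are at most $C\varepsilon_n$, and the one of index $n+j$ is at most $\sigma_j(G,\tau)$. By (12), the sum of their squares satisfies
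$$\int_0^\infty t\,d(t)^2dt\le Cn\varepsilon_n^2 .$$
Set the impulse response of $e^{-s\tau}H$ to zero before time $\tau+1/T$. The result is still in $\mathcal M_n$. By (13), its squared error is at most
$$\int_0^{\tau+1/T}g^2+T\int_0^\infty t\,d(t)^2dt\le Cn^{3/2}\varepsilon_n^2 .$$

*Step 3: the saddle point for equal lags.* Let $G=(1+s/\sqrt N)^{-N}$, take $L$ from (11), and write $\rho=\sqrt n\,x$. By (5), $M(y)=y-\mu y^2/2+\cdots$ is analytic in $(y,\theta)$ near $y=0$. Let $N\to\infty$ with $n$ fixed. Then $\Omega\to\sqrt{2L}$. By (4), $(V-\sqrt N)/\sqrt n$ converges locally, with its derivatives, to
$$V_0(x,\theta)+\frac{\beta\kappa\log n-K'/6+\eta}{nx},\qquad V_0=\frac{\beta\ell-2K'}x-\frac{\mu x}2 .$$
Here $\eta$ and its derivatives are locally bounded, uniformly in $n$.

For $\theta$ near $\theta_0$, definition (1) gives
$$\max_xV_0=-\sqrt{2\mu(2K'-\beta\ell)}\ge-\sqrt{2\ell},$$
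with equality at $\theta_0$, where the maximizer is $x_0=\sqrt{2\ell}/\mu$. So $(x_0,\theta_0)$ is a critical point of $V_0$. As a limit of solutions, $V_0$ satisfies (2) in the variable $x^2e^{2i\theta}$. Since $\partial_x^2V_0<0$, the critical point is nondegenerate.

By the implicit function theorem, for large $n$ and then large $N$, the potential $V$ has a critical point within $O(n^{-1}\log n)$ of $(x_0,\theta_0)$. Its value is $\tau_*=\sqrt N-t_*$, where
$$\frac{t_*}{\sqrt n}=\sqrt{2\ell}-\frac{\beta\kappa\log n}{nx_0}+O(1/n),\qquad\text{so that}\qquad\frac{t_*^2}2=\Lambda+O(1).\tag{14}$$

*Step 4: lower bounds.* Keep this cascade, for which $\|G\|_2\le1$ by (F3). Put $\delta=n^{-1/2}$, $b=1+\delta/\sqrt N$ and $\tau_1=\tau_*/b$. Then $\tau_1=\tau_*-\delta+o(1)$ as $N\to\infty$. Take any $H_d\in\mathcal M_{n-C_0-1}$, with delay $\tau$, and let $d$ now be the impulse response of $G-H_d$.

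Suppose that $\tau>\tau_1$, so that $d=g$ on $[0,\tau_1]$. By Stirling's formula, $g(\sqrt N+t)\to e^{-t^2/2}/\sqrt{2\pi}$ locally uniformly. By (14), $d\ge ce^{-\Lambda}$ on $[\tau_1-2\delta,\tau_1]$ for large $N$. Hence $\|G-H_d\|_2\ge cn^{1/4}\varepsilon_n$. The input $1_{[0,\delta]}$ produces an output error of at least $c\delta e^{-\Lambda}=c\varepsilon_n$ on $[\tau_1-\delta,\tau_1]$. Hence $\|G-H_d\|_\infty\ge c\varepsilon_n$.

Suppose next that $\tau\le\tau_1$. The Hankel operators of $d(\tau_1+\cdot)$ and $g(\tau_1+\cdot)$ differ by an operator of rank less than $n-C_0$. The first has norm at most $\|G-H_d\|_\infty$. By Theorem 4.1(ii),
$$\|G-H_d\|_\infty\ge\sigma_{n-C_0}(G,\tau_1)\ge c\varepsilon_n .$$
The rank bound persists after multiplication by $e^{-\delta t}$. Since $g(t)$ is proportional to $t^{N-1}e^{-\sqrt Nt}$,
$$e^{-\delta t}g(\tau_1+t)=e^{\delta\tau_1}b^{-N}\cdot b\,g(\tau_*+bt),\qquad \log(e^{\delta\tau_1}b^{-N})=-\delta t_*-\tfrac12\delta^2+o(1)=O(1).$$
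The function $b\,g(\tau_*+bt)$ has Hankel singular values $\sigma_j(G,\tau_*)$. Bounding the operator norm by the Hilbert–Schmidt norm, and using Theorem 4.1(ii) again, gives
$$c\,\varepsilon_n^2\le\int_0^\infty te^{-2\delta t}d(\tau_1+t)^2dt\le\sqrt n\,\|G-H_d\|_2^2 .$$
Shifting $n$ by $C_0+1$ changes $\varepsilon_n$ by a bounded factor, which completes the proof. $\square$

**Remark 4.1 (The delay-free case).** Without the delay, the worst relative $\mathcal H_2$ error equals $1$ for every $n$. To see this, consider the free responses of a stable model of order $n$, and let $k(t)$ be the largest value of $y(t)^2$ over those of unit $L^2$ norm. Left shifts preserve this space and do not increase the norm, so $k$ is nonincreasing. Its integral is at most $n$, so $k(t)\le n/t$. For the cascade of Step 3 and such a $y$,
$$\langle g,y\rangle^2\le n\int_0^\infty\frac{g(t)}t\,dt=\frac{n\sqrt N}{N-1}\longrightarrow0,$$
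while $\|G\|_2\ge c$.

### 4.1. Practical considerations

The model of Step 1 requires no non-convex optimization. Given a cascade and an order $n<N$:

1. Compute $\Lambda$ from (11).
2. Solve the monotone scalar equation in (10), with the sums taken over $j\ge2$, and read off $\tau$.
3. Apply balanced truncation to $\tilde G_\tau$ and append the delay $\tau$.

This model has the optimal worst-case order in $\mathcal H_\infty$. The variants in Step 2 have the optimal geometric rate in $\mathcal H_2$. None of them need be optimal for a particular cascade, but they provide starting points for the iteration of [4].

## 5. Numerical application

The values in this section are approximate and are not used in the proofs. The series for $K$ and $E$ near modulus $1$ give:

| $\cos\theta_0$ | $K$ | $E$ | $K'$ | $\ell$ | $1/q$ | $\kappa$ |
|---|---|---|---|---|---|---|
| 0.1069 | 3.630 | 1.018 | 1.575 | 0.9558 | 2.6008 | 0.149 |

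In the worst case, each further decimal digit of accuracy therefore costs asymptotically $\log10/\ell\approx2.41$ states.

The example of [4] has twenty poles equally spaced in $[-2,-1]$, so the mean of $g$ is about $13.9$. For $n=2$, the rule of Section 4.1 gives $\Lambda\approx1.67$, $T\approx0.83$ and $\tau\approx8.2$. The delay obtained in [4] by optimization is $8.7179$.

## 6. Conclusion

With one free delay, all scalar cascades of first-order lags can be approximated at a common geometric rate. The best such rate is $q\approx1/2.6008$, in both $\mathcal H_2$ and $\mathcal H_\infty$, and long chains of equal lags show that it cannot be improved. The $\mathcal H_\infty$ error is determined up to absolute constants, which have not been evaluated. In $\mathcal H_2$, the exact power of $n$ in front of $q^n$ remains open. The proof relies on the charge $w$ changing sign exactly three times, and it does not cover zeros, complex poles, or several inputs and outputs.
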